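\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{How small a regularization parameter can be stored in low precision?\\ Optimal rounding of shifted Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision GADI iterative refinement stores the regularized matrix $H=\alpha I+M$ in low precision. If $M$ is representable and $\alpha$ is less than half the spacing $\delta$ of the format, rounding to nearest erases $\alpha$. We show that much smaller parameters survive when the rounding directions are coordinated, and we find the limit for discrete Laplacians. Let $H$ be a positive definite, diagonally dominant M-matrix whose off-diagonal entries are multiples of $\delta$. A local search rounds each diagonal entry up or down so that the result $H_r$ satisfies $\Lambda^{-1}H\preceq H_r\preceq\Lambda H$, where $\Lambda+\Lambda^{-1}=2+\delta\max_i(H^{-1})_{ii}$. For the $d$-dimensional finite difference Laplacian, in the worst case over grid sizes, this bound is asymptotically exact as $\alpha\to0$, even among dense symmetric matrices with entries in $\delta\Z$. At a fixed spectral tolerance $\varepsilon$ and for small $\delta$, the smallest parameter that can be stored on all grids has order $\delta^2$ in one dimension and order $\delta\exp(-4\pi\varepsilon^2/\delta)$ in two. In three dimensions every parameter can be stored if and only if $\delta g_3\le\varepsilon^2$, where $g_3=0.2527\ldots$ is the lattice Green function at the origin. The results concern the storage of $H$ as a single matrix, not the arithmetic of the solver that uses it.
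\end{abstract}

\section{Introduction}

\subsection{Background}
The general alternating-direction implicit (GADI) method of Jiang, Su and Zhang \cite{JSZ} solves $Ax=b$ through a splitting $A=M+N$ and repeated solves with
\[
H=\alpha I+M,\qquad S=\alpha I+N .
\]
Ge and Zhang \cite{GZ} proposed GADI-IR, in which these solves use low-precision copies $H_r$ and $S_r$. The regularization parameter $\alpha$ keeps the inner systems well conditioned. Drawing on the observation of Boutsikas, Drineas and Ipsen \cite{BDI} that small singular values can grow in lower precision, they treat the passage from $H$ to $H_r$ as harmless to the condition number.

Other work keeps the shift above the unit roundoff $u_r$. The error analysis of Ge, Vieubl\'e and Zhang \cite{GVZ} assumes that $\kappa_2(H)u_r$ is small. Higham and Pranesh \cite{HP} add a shift of order $u_r$ before a low-precision Cholesky factorization. Ma, Yu and Drineas \cite{MYD} study the regularization that stochastic rounding itself creates. Our question is the following.
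\begin{quote}
\emph{How small can $\alpha$ be if some low-precision matrix is still to behave like $\alpha I+M$, and how closely can it do so?}
\end{quote}

\subsection{Challenges}
In the three-dimensional test problem of \cite{GZ}, $M$ is the seven-point Laplacian, with diagonal entries $6$. The floating-point numbers near $6$ have spacing $\delta=8u_r$. For $\alpha<\delta/2$, rounding to nearest gives $H_r=M$. Then $\kappa_2(H_r)$ is unbounded under mesh refinement, although $\kappa_2(H)\le1+12/\alpha$.

Independent stochastic rounding preserves $\alpha$ on average, but not uniformly in the grid size. Fix $\alpha<\delta$ and a side length. With probability tending to one, a large grid contains a subcube of that side in which every entry is rounded down. Vectors supported there see no regularization. The rounding directions must therefore be chosen together.

This is a matrix discrepancy problem. Kyng, Luh and Song \cite{KLS} extended the solution of the Kadison--Singer problem \cite{MSS} as follows. For independent, finitely supported real random variables $\xi_i$ and vectors $v_i$, some outcome satisfies
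\begin{equation}\label{eq:KLS}
\Big\|\sum_i(\xi_i-\mathbb E\xi_i)v_iv_i^T\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(v_iv_i^T)^2\Big\|^{1/2}.
\end{equation}
Xie, Xu and Zhu \cite{XXZ} lowered the constant to $3$. Applied to our problem, these theorems give the same order as our upper bound when it is small. They do not give the sharp constant, and their proofs by interlacing families do not provide an efficient procedure. The constant matters, because in two dimensions its square appears in an exponent.

A lower bound raises a different difficulty. It must exclude cancellation between rounding errors of both signs, placed anywhere in the matrix.

\subsection{Contribution}
We measure the quality of $H_r$ by a distortion $\Delta$, defined in \eqref{eq:dist}, which to first order is the relative error in the quadratic form. The results are as follows.
\begin{itemize}
\item For rounding the diagonal of any symmetric positive definite M-matrix, we prove the bound $\sqrt{\theta\tau}$ where \cite{KLS,XXZ} give $3\sqrt{\theta\tau}$; the quantities $\theta,\tau$ are defined in Theorem~\ref{thm:upper}. The constant $1$ is optimal. For diagonally dominant matrices with off-diagonal entries in $\delta\Z$, a number of flips linear in the order of the matrix comes within any fixed factor of the bound.
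\item We prove a lower bound for every symmetric matrix with entries in $\delta\Z$, sparse or dense. It applies when $M$ is positive semidefinite and dominated by the Laplacian of a vertex-transitive graph, or by that of a large cube (Theorem~\ref{thm:lower}).
\item For the finite difference Laplacian and integer $1/\delta$, the bounds meet. In the worst case over grid sizes, the least possible $\Delta^2$ is asymptotic to $\delta g_d(\alpha)$ as $\alpha\to0$, where $g_d$ is the lattice Green function (Theorem~\ref{thm:sharp}). The smallest parameter storable with $\Delta\le\varepsilon$ has order $\delta^2$ for $d=1$ and $\delta e^{-4\pi\varepsilon^2/\delta}$ for $d=2$. It is zero for $d\ge3$ and small $\delta$ (Theorem~\ref{thm:threshold}).
\item A rounding pattern found on a small periodic grid remains valid on cubes of every size. For $d\ge2$, an explicit sublattice pattern is asymptotically optimal as $\alpha\to0$ (section~\ref{sec:pattern}).
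\end{itemize}

Several ideas come from elsewhere. Our search is a form of direct binary search from halftoning, for which Lieberman and Allebach \cite{LA} observed that local optimality bounds a filtered error pointwise. Proving definiteness by a positive supersolution is classical \cite{BP}. Lemma~\ref{lem:hyper} is the hypermetric inequality \cite{DL} for effective resistance. Sparse absorbers that act like a uniform potential are familiar from the crushed ice problem \cite{RT}. To our knowledge, the sharp passage from a pointwise to a spectral bound (Lemma~\ref{lem:cert}), the matching lower bound and the resulting thresholds are new.

We require $H$ to be held as one matrix in one format, as when it is passed to a library routine. If $\alpha$ is kept as a separate number, or the row sums are stored in place of the diagonal as in \cite{AXY}, the difficulty does not arise.

\subsection{Preliminaries}
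Matrices are real and of order $m$, and $\|\cdot\|$ is the $2$-norm. The symbol $\preceq$ is the Loewner order, vector inequalities are entrywise, and $\one$ is the vector of ones. A \emph{Z-matrix} has nonpositive off-diagonal entries. A \emph{Stieltjes matrix} is a symmetric positive definite Z-matrix. It is diagonally dominant exactly when its row sums are nonnegative.

For symmetric positive definite $H$ and $H_r$, define the \emph{distortion}
\begin{equation}\label{eq:dist}
\Delta(H_r,H)=\max\big\{|\lambda^{1/2}-\lambda^{-1/2}|:\ \lambda\text{ an eigenvalue of }H^{-1}H_r\big\}.
\end{equation}
The least $\Lambda\ge1$ with $\Lambda^{-1}H\preceq H_r\preceq\Lambda H$ satisfies $\Lambda+\Lambda^{-1}=2+\Delta^2$. In particular $\kappa_2(H_r)\le\Lambda^2\kappa_2(H)$, and
\begin{equation}\label{eq:rel}
\|H^{-1/2}(H_r-H)H^{-1/2}\|\le\Lambda-1=\Delta\sqrt\Lambda\le2\Delta\qquad\text{if }\Delta\le1.
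\end{equation}

Let $L_n$ be the Dirichlet Laplacian on $\{1,\dots,n\}^d$. It has order $m=n^d$, diagonal entries $2d$, and entries $-1$ between neighbours. Put
\[
\sigma(\xi)=\sum_{j=1}^d(2-2\cos\xi_j),\qquad
g_d(\alpha)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\xi}{\alpha+\sigma(\xi)} .
\]
This function decreases in $\alpha$ and in $d$. We use the standard facts
\[
g_1(\alpha)=\frac1{\sqrt{\alpha^2+4\alpha}},\qquad
g_2(\alpha)=\frac1{4\pi}\log\frac1\alpha+O(1)\quad(0<\alpha\le1),\qquad
g_3(0)=0.252731\ldots,
\]
the last due to Watson \cite{Watson}. The Neumann series gives $g_d(\alpha)=\sum_{j\ge0}w_j(2d+\alpha)^{-j-1}$, where $w_j\le(2d)^j$ counts closed walks of length $j$ from a point of $\Z^d$. The $i$th diagonal entry of $(\alpha I+L_n)^{-1}$ is the same sum restricted to walks from $i$ that stay in the cube. If $r_i$ is the lattice distance from $i$ to the complement of the cube, then
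\begin{equation}\label{eq:green}
0\le g_d(\alpha)-[(\alpha I+L_n)^{-1}]_{ii}\le\frac1\alpha\Big(\frac{2d}{2d+\alpha}\Big)^{r_i}.
\end{equation}

\section{Error analysis}

\subsection{Rounding framework}
Let $H$ be a Stieltjes matrix and $G=H^{-1}$. Suppose that the representable numbers enclosing $H_{ii}$ are $H_{ii}-f_i$ and $H_{ii}-f_i+\delta_i$, where $0\le f_i\le\delta_i$. If $H_{ii}$ is representable, take $f_i=\delta_i=0$. A \emph{diagonal rounding} is a matrix
\[
H_r=H+E,\qquad E=\diag(e),\qquad e_i\in\{-f_i,\ \delta_i-f_i\}.
\]
Put $\tau_0=\max_i\delta_iG_{ii}$. The following algorithm chooses $e$ so that the potential $Ge$ is nearly constant.

\begin{algorithm}[Balanced rounding]\label{alg}
The parameters are $\tau\ge\tau_0$ and $\eta\in[0,\tau]$.
\begin{description}
\item[Step 1.] Start from $e=0$. For $i=1,\dots,m$, set $e_i=-f_i$ if $(Ge)_i\ge0$, and $e_i=\delta_i-f_i$ otherwise.
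\item[Step 2.] While some index $i$ satisfies
\[
e_i>0\ \text{ and }\ (Ge)_i>\eta,\qquad\text{or}\qquad e_i<0\ \text{ and }\ (Ge)_i<\eta-\tau,
\]
flip $e_i$ to its other admissible value.
\end{description}
\end{algorithm}

Section~\ref{sec:upper} analyses the algorithm and section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:reg} applies both to the regularization parameter. Section~\ref{sec:ex} evaluates the bounds for common formats, and section~\ref{sec:con} concludes.

\subsection{Upper bound analysis}\label{sec:upper}
We recall two classical facts, with their proofs.

\begin{lemma}[see \cite{BP}]\label{lem:Z}
Let $K$ be a symmetric Z-matrix.
\begin{enumerate}
\item[(a)] If $Kx\ge0$ for some $x>0$, then $K\succeq0$.
\item[(b)] Suppose $K$ is positive definite and, for each $i$, either $y_i\ge0$ or $(Ky)_i\ge0$. Then $y\ge0$. In particular, $K^{-1}$ is entrywise nonnegative.
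\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
\[
y^TKy=\sum_i\frac{(Kx)_i}{x_i}y_i^2-\sum_{i<j}K_{ij}x_ix_j\Big(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Big)^2 .
\]
For (b), split $y=y_+-y_-$ into positive and negative parts. The hypothesis gives $y_-^TKy\ge0$, and the sign pattern gives $y_-^TKy_+\le0$. Hence $y_-^TKy_-\le0$, so $y_-=0$.
\end{proof}

\begin{lemma}\label{lem:search}
Let $H$ be a Stieltjes matrix with $s=H\one\ge0$. Algorithm~\ref{alg} terminates, and its output satisfies
\begin{equation}\label{eq:flat}
(\eta-\tau)\one\le Ge\le\eta\one .
\end{equation}
If $\tau>\tau_0$ and the nonzero $\delta_i$ are equal, it makes at most $3m\tau/(\tau-\tau_0)$ flips.
\end{lemma}

\begin{proof}
Write $\phi=Ge$ and $J(e)=e^TGe-(2\eta-\tau)\one^Te$. A downward flip and an upward flip at $i$ change $J$ by
\[
\delta_i(-2\phi_i+\delta_iG_{ii}+2\eta-\tau)\qquad\text{and}\qquad\delta_i(2\phi_i+\delta_iG_{ii}-2\eta+\tau),
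\]
respectively. For a flip made in Step 2 we have $\delta_i>0$, and the change is strictly less than $-\delta_i(\tau-\tau_0)\le0$. There are finitely many states, so the algorithm terminates.

In Step 1 every new cross term of $e^TGe$ is nonpositive. That step therefore ends with $e^TGe\le\sum_i\delta_i^2G_{ii}\le\tau\sum_i\delta_i$. Since $|2\eta-\tau|\le\tau$, Step 2 starts with $J\le2\tau\sum_i\delta_i$, while always $J\ge-\tau\sum_i\delta_i$. This gives the bound on the number of flips.

At termination, let $y=\eta\one-\phi$. If $e_i>0$, then $y_i\ge0$ by the stopping rule. Otherwise $(Hy)_i=\eta s_i-e_i\ge0$. Lemma~\ref{lem:Z}(b) gives $y\ge0$. Next let $y=\phi+(\tau-\eta)\one$. If $e_i<0$, then $y_i\ge0$. Otherwise $(Hy)_i=e_i+(\tau-\eta)s_i\ge0$. Again $y\ge0$.
\end{proof}

Each change of $e$ updates $Ge$ by one column of $G$. Once $G$ is known, the cost is thus $O(m^2)$ operations for equal spacings and a fixed ratio $\tau/\tau_0>1$.

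The next lemma is the main step. It converts \eqref{eq:flat} into a two-sided spectral bound.

\begin{lemma}\label{lem:cert}
Let $H$ be a Stieltjes matrix with $s=H\one\ge0$, and let $\theta,\tau,\eta\ge0$. Let $e$ be any vector that satisfies \eqref{eq:flat} and $e\ge-\theta s$, and put $E=\diag(e)$. Then every eigenvalue $t$ of $H^{-1}E$ satisfies
\begin{equation}\label{eq:quad}
t(t-\eta)\le\theta\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_-\le0$ and $t_+\ge\eta$ be the roots of $t(t-\eta)=\theta\tau$. Take a real number $t\notin[t_-,t_+]$, and put
\[
\phi=Ge,\qquad x=(t-\eta)\one+\phi .
\]
Then $Hx=(t-\eta)s+e$. Since $0\le\eta-\phi_i\le\tau$,
\begin{equation}\label{eq:super}
[(tH-E)x]_i=t(t-\eta)s_i+e_i(\eta-\phi_i)\ge\big(t(t-\eta)-\theta\tau\big)s_i\ge0 .
\end{equation}

Suppose $t<t_-$. Then $x\le t\one<0$. The Z-matrix $E-tH$ maps the positive vector $-x$ to a nonnegative vector, so $E-tH\succeq0$ by Lemma~\ref{lem:Z}(a).

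Suppose $t>t_+$. By \eqref{eq:flat}, $x\ge(t-\tau)\one$. Also $\phi\ge-\theta Gs=-\theta\one$, so $x\ge(t-\eta-\theta)\one$. The positive numbers $t$ and $t-\eta$ have product greater than $\tau\theta$, so $t>\tau$ or $t-\eta>\theta$. In either case $x>0$. Now \eqref{eq:super} and Lemma~\ref{lem:Z}(a) give $tH-E\succeq0$.

Letting $t$ tend to the two roots gives $t_-H\preceq E\preceq t_+H$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $H$ be any Stieltjes matrix and let $0\le f_i\le\delta_i$. Suppose that
\[
\diag(f)\preceq\theta H,\qquad \delta_i(H^{-1})_{ii}\le\tau\quad\text{for all }i .
\]
\begin{enumerate}
\item[(i)] Some diagonal rounding satisfies $\|H^{-1/2}(H_r-H)H^{-1/2}\|\le\sqrt{\theta\tau}$.
\item[(ii)] If $\theta\le1$, some diagonal rounding is positive definite and satisfies $\Delta(H_r,H)\le\sqrt{\theta\tau}$, however large $\tau$ is.
\end{enumerate}
If moreover $H\one\ge0$ and $f\le\theta H\one$, Algorithm~\ref{alg} produces these roundings with $\eta=0$ and $\eta=\theta\tau$, respectively.
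\end{theorem}

\begin{proof}
Fix $\eta\in[0,\tau]$. We show that some diagonal rounding satisfies \eqref{eq:quad}. If $H\one\ge0$ and $f\le\theta H\one$, this follows from Lemmas~\ref{lem:search} and~\ref{lem:cert}, because $e\ge-f$.

In general, treat each irreducible block of $H$ separately. On a block with $f=0$ take $e=0$. We may thus assume that $H$ is irreducible, so that $G$ is entrywise positive \cite{BP}, and that $F=\diag(f)\ne0$. The nonnegative matrix $GF$ has spectral radius $\theta_0\in(0,\theta]$ and a corresponding eigenvector $v\ge0$. From $GFv=\theta_0v$ we get $Fv\ne0$, and hence $v>0$.

Put $V=\diag(v)$, and replace $H,f_i,\delta_i,e_i$ by $VHV,v_i^2f_i,v_i^2\delta_i,v_i^2e_i$. This changes neither $\delta_iG_{ii}$ nor the eigenvalues of $H^{-1}E$. Since $Fv=\theta_0Hv$, the scaled data satisfy $f=\theta_0H\one$, and the first case applies.

The choice $\eta=0$ gives (i). For $\theta\le1$ we may choose $\eta=\theta\tau$. With $\lambda=1+t$, inequality \eqref{eq:quad} becomes $(\lambda-1)^2\le\theta\tau\lambda$. This forces $\lambda>0$ and gives (ii).
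\end{proof}

For comparison, take $v_i$ in \eqref{eq:KLS} to be $\sqrt{\delta_i}$ times the $i$th column of $H^{-1/2}$, and $\xi_i$ to be Bernoulli with mean $f_i/\delta_i$. The norm on the right is at most $\theta\tau$, so \cite{XXZ} gives (i) with $3\sqrt{\theta\tau}$.

\begin{corollary}\label{cor:dd}
Let $H$ be a diagonally dominant Stieltjes matrix. Put $\tau=\delta\max_i(H^{-1})_{ii}$, and define $\Lambda\ge1$ by $\Lambda+\Lambda^{-1}=2+\tau$.
\begin{enumerate}
\item[(i)] If the off-diagonal entries lie in $\delta\Z$, some diagonal rounding to $\delta\Z$ satisfies $\Lambda^{-1}H\preceq H_r\preceq\Lambda H$. In exact arithmetic, the refinement step
\[
z\leftarrow z+\tfrac2{2+\tau}H_r^{-1}(r-Hz)
\]
for $Hz=r$ then multiplies the $H$-norm of the error by at most $\sqrt{\tau(4+\tau)}/(2+\tau)$. This is less than both $1$ and $\sqrt\tau$.
\item[(ii)] If the nonzero off-diagonal entries have modulus at least $w$, some symmetric $H_r$ with entries in $\delta\Z$ and the sparsity pattern of $H$ satisfies $\Lambda^{-1}H\preceq H_r\preceq(1+\delta/w)\Lambda H$.
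\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $H_{ii}$ and the row sum $s_i\ge0$ agree modulo $\delta$. Thus $f\le s$ and $\diag(f)\preceq\diag(s)\preceq H$, so Theorem~\ref{thm:upper}(ii) applies with $\theta=1$. The error matrix of the refinement step is self-adjoint in the $H$-inner product. Its norm is at most $(\Lambda-\Lambda^{-1})/(\Lambda+\Lambda^{-1})$, which is the stated number.

For (ii), round the off-diagonal entries away from zero and adjust the diagonal to keep the row sums. The resulting matrix $H'$ satisfies $H\preceq H'\preceq(1+\delta/w)H$, because
\[
y^THy=\sum_is_iy_i^2+\sum_{i<j}|H_{ij}|(y_i-y_j)^2 .
\]
Since $H'^{-1}\preceq H^{-1}$, applying (i) to $H'$ finishes the proof.
\end{proof}

\subsection{Lower bound analysis}\label{sec:lower}
The lower bound uses only that the row sums of $H_r$ are multiples of $\delta$. The following known inequality limits how much cancellation an integer vector can achieve.

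\begin{lemma}[\cite{Chaiken,DL}]\label{lem:hyper}
If $K$ is a diagonally dominant Stieltjes matrix and $k\in\Z^m$, then
\[
k^TK^{-1}k\ge\sum_ik_i(K^{-1})_{ii}.
\]
\end{lemma}

\begin{proof}
Form a graph on $\{0,1,\dots,m\}$. Give the edge $\{i,j\}$ weight $-K_{ij}$ for $i,j\ge1$, and the edge $\{0,i\}$ weight $(K\one)_i$. The weight of a forest is the product of its edge weights. By the all-minors matrix tree theorem \cite{Chaiken}, $(\det K)(K^{-1})_{ij}$ is the total weight of the spanning forests with two trees in which $i$ and $j$ both lie in the tree that does not contain $0$.

Group these forests by the vertex set $U$ of that tree. This gives $K^{-1}=\sum_Uc_U\one_U\one_U^T$ with $c_U\ge0$, where $\one_U$ is the indicator vector of $U$. Every integer $a$ satisfies $a^2\ge a$, so
\[
k^TK^{-1}k=\sum_Uc_U(\one_U^Tk)^2\ge\sum_Uc_U\one_U^Tk=\sum_ik_i(K^{-1})_{ii}.\qedhere
\]
\end{proof}

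\begin{theorem}\label{thm:lower}
Fix $\delta>0$ and $0<\alpha\le\beta$. Let $H=\alpha I+M$ with $0\preceq M\preceq L$, and let $H_r$ be any symmetric positive definite matrix with entries in $\delta\Z$.
\begin{enumerate}
\item[(i)] Suppose $L$ is the Laplacian of a finite vertex-transitive graph, and let $g(\beta)$ be the common diagonal entry of $(\beta I+L)^{-1}$. Then
\[
\Delta(H_r,H)^2\ge\delta g(\beta)-2\alpha/\beta .
\]
\item[(ii)] Suppose $L=L_n$, and let $M$ and $H_r$ depend on $n$. Then
\[
\liminf_{n\to\infty}\Delta(H_r,H)^2\ge\delta g_d(\beta)-2\alpha/\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each eigenvalue of $H^{-1/2}H_rH^{-1/2}$ satisfies $\lambda^2+1\le(2+\Delta^2)\lambda$. Therefore
\begin{equation}\label{eq:moment}
H_rH^{-1}H_r+H\preceq(2+\Delta^2)H_r .
\end{equation}
Write $H_r\one=\delta k$ with $k\in\Z^m$, and put $Q=\one^TH_r\one=\delta\one^Tk>0$. Let $R_\alpha=(\alpha I+L)^{-1}$ and $R_\beta=(\beta I+L)^{-1}$. Evaluate \eqref{eq:moment} at $\one$, and use $H^{-1}\succeq R_\alpha$ and $H\succeq\alpha I$:
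\begin{equation}\label{eq:test}
(2+\Delta^2)Q\ge\delta^2k^TR_\beta k+\delta^2k^T(R_\alpha-R_\beta)k+\alpha m .
\end{equation}
We have $R_\alpha-R_\beta=(\beta-\alpha)R_\alpha R_\beta$, and $R_\alpha R_\beta$ is symmetric positive definite. With $W=\one^T(\alpha I+L)(\beta I+L)\one$, the Cauchy--Schwarz inequality gives
\[
\delta^2k^T(R_\alpha-R_\beta)k\ge(\beta-\alpha)Q^2/W .
\]
Apply Lemma~\ref{lem:hyper} to the first term on the right of \eqref{eq:test}, and the arithmetic--geometric mean inequality to the other two. Dividing by $Q$, we obtain
\begin{equation}\label{eq:master}
2+\Delta^2\ge\frac{\delta^2}{Q}\sum_ik_i(R_\beta)_{ii}+2\sqrt{\frac{(\beta-\alpha)\alpha m}{W}} .
\end{equation}

In case (i), the first term equals $\delta g(\beta)$ and $W=\alpha\beta m$. The second term is then $2\sqrt{1-\alpha/\beta}\ge2-2\alpha/\beta$, which proves the claim.

In case (ii), it suffices to consider subsequences on which $\Delta$, and hence $\Lambda$, is bounded. There
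\[
\delta\|k\|\le\Lambda(\alpha+4d)\sqrt m,\qquad Q\ge\alpha m/\Lambda .
\]
By \eqref{eq:green}, $\sum_i(g_d(\beta)-(R_\beta)_{ii})^2=o(m)$. The Cauchy--Schwarz inequality now shows that the first term in \eqref{eq:master} is $\delta g_d(\beta)+o(1)$. The vector $L_n\one$ has $O(n^{d-1})$ nonzero entries, all bounded, so $W=\alpha\beta m+o(m)$. The claim follows as in case (i).
\end{proof}

For example, let $M=L$ be the Laplacian of any finite, unweighted, vertex-transitive graph, and let $1/\delta$ be an integer. Taking $\beta=\alpha$ and using Corollary~\ref{cor:dd}, we find that the least possible $\Delta^2$ lies between $\delta g(\alpha)-2$ and $\delta g(\alpha)$ for every $\alpha>0$.

\section{Regularization and pattern prediction}\label{sec:reg}
In this section $1/\delta$ is a positive integer, so that $L_n$ has entries in $\delta\Z$. The best distortion that can be guaranteed on all grids is
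\[
\Delta_d(\alpha,\delta)=\sup_{n\ge1}\ \min_{H_r}\ \Delta(H_r,\alpha I+L_n),
\]
where $H_r$ ranges over all symmetric positive definite matrices with entries in $\delta\Z$. Every upper bound on $\Delta_d$ below is achieved by diagonal roundings.

\subsection{Regularization}

\begin{theorem}\label{thm:sharp}
For all $d\ge1$ and $0<\alpha\le\beta$,
\begin{equation}\label{eq:two}
\delta g_d(\beta)-2\alpha/\beta\le\Delta_d(\alpha,\delta)^2\le\delta g_d(\alpha).
\end{equation}
For fixed $\delta$, the ratio $\Delta_d(\alpha,\delta)^2/(\delta g_d(\alpha))$ tends to $1$ as $\alpha\to0$. For $d\ge3$,
\begin{equation}\label{eq:exact}
\sup_{\alpha>0}\Delta_d(\alpha,\delta)=\lim_{\alpha\to0}\Delta_d(\alpha,\delta)=\sqrt{\delta g_d(0)} .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:dd}(i) and \eqref{eq:green}. The lower bound is Theorem~\ref{thm:lower}(ii). For $d\le2$, take $\beta=\alpha$ and use $g_d(\alpha)\to\infty$. For $d\ge3$, take $\beta=\sqrt\alpha$ and use that $g_d(\beta)$ increases to $g_d(0)<\infty$ as $\beta\to0$.
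\end{proof}

Identity \eqref{eq:exact} shows that the constant $1$ in Theorem~\ref{thm:upper}(ii) cannot be lowered. Letting $\delta\to0$ shows the same for part (i), because a relative error $t<1$ implies $\Delta\le t/\sqrt{1-t}$.

For $d\ge3$ we can also describe parameters larger than $\delta$.

\begin{theorem}\label{thm:order}
Let $d\ge3$ and $0<\alpha\le1$. Put $\vartheta=\dist(\alpha,\delta\Z)/\alpha\le1$. With constants depending only on $d$,
\[
\Delta_d(\alpha,\delta)\asymp\min\{\vartheta,\sqrt{\vartheta\delta}\,\}.
\]
\end{theorem}

\begin{proof}
We may assume $\vartheta>0$. Rounding to nearest has relative error at most $\vartheta$. The $f_i$ are all equal, and either $f_i$ or $\delta-f_i$ equals $\vartheta\alpha$. Replacing every $f_i$ by $\delta-f_i$ only negates the set of admissible matrices $E$. In both cases, therefore, Theorem~\ref{thm:upper}(i) gives a rounding with relative error at most $\sqrt{\vartheta\delta g_d(0)}<0.51$. The better of these two roundings proves the upper bound.

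For the lower bound, we may assume $\Delta_d\le\vartheta/8$. Choose $n$ so large that $\one^TH\one\le2\alpha m$, and take an optimal $H_r$. Put $p=\vartheta\alpha/\delta\le1/2$. Then
\[
y=(H_r-H)\one=\pm\delta(k-p\one)\qquad\text{for some }k\in\Z^m .
\]
By \eqref{eq:rel}, $|\one^Ty|\le(\vartheta/4)\,2\alpha m=p\delta m/2$. Hence $\one^Tk\ge pm/2$. Every integer $a$ satisfies $(a-p)^2\ge a/4$, so $\|y\|^2\ge\delta^2pm/8=\delta\vartheta\alpha m/8$. On the other hand, \eqref{eq:moment} gives
\[
\frac{\|y\|^2}{4d+1}\le y^TH^{-1}y\le\Delta^2\,\one^TH_r\one\le\tfrac52\Delta^2\alpha m .
\]
Thus $\Delta_d^2\ge\vartheta\delta/(20(4d+1))$.
\end{proof}

If $\alpha$ lies halfway between two multiples of $\delta$, rounding to nearest has relative error of order $\delta/\alpha$ on large grids. By Theorem~\ref{thm:order}, the optimum has order $\delta/\sqrt\alpha$.

\subsection{Pattern prediction}\label{sec:pattern}
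Algorithm~\ref{alg} needs columns of $H^{-1}$, which are expensive on a large grid. For constant coefficients it is enough to round one small system. Let $T_\ell$ be the Laplacian on the periodic grid $(\Z/\ell\Z)^d$, where $\ell\ge3$.

\begin{lemma}\label{lem:tile}
Let $E_\ell$ be a diagonal matrix for which $\alpha I+T_\ell+E_\ell$ is positive definite. Extend its diagonal periodically to $\Z^d$, and let $E$ be the restriction to $\{1,\dots,n\}^d$. For every $n$, the matrix $\alpha I+L_n+E$ is positive definite and
\[
\Delta(\alpha I+L_n+E,\ \alpha I+L_n)\le\Delta(\alpha I+T_\ell+E_\ell,\ \alpha I+T_\ell).
\]
\end{lemma}

\begin{proof}
Assume $E_\ell\ne0$, and let $\Lambda>1$ correspond to the right-hand side. The matrices
\[
(\Lambda-1)(\alpha I+T_\ell)-E_\ell,\qquad(1-\Lambda^{-1})(\alpha I+T_\ell)+E_\ell
\]
are irreducible positive semidefinite Z-matrices. By the Perron--Frobenius theorem, each has a positive eigenvector with nonnegative eigenvalue. Extend this vector periodically and restrict it to the cube. The corresponding matrix on the cube maps it to a nonnegative vector, since the restriction only removes negative terms from each row. Lemma~\ref{lem:Z}(a) gives both required inequalities.
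\end{proof}

For very small $\alpha$ no search is needed. Put
\[
\gamma_\ell=\ell^{-d}\sum_{j\in(\Z/\ell\Z)^d\setminus\{0\}}\frac1{\sigma(2\pi j/\ell)} .
\]
On $[-\pi,\pi]^d$ we have $1/\sigma(\xi)=|\xi|^{-2}+O(1)$. Comparison with integrals gives $\gamma_\ell=(2\pi)^{-1}\log\ell+O(1)$ for $d=2$, and $\gamma_\ell\to g_d(0)$ for $d\ge3$.

\begin{theorem}\label{thm:lattice}
Let $d\ge2$, and let $\delta/\alpha$ exceed a constant depending on $d$. There is an integer $\ell\asymp(\delta/\alpha)^{1/d}$ with the following property. If the diagonal of $\alpha I+L_n$ is rounded up on $\ell\Z^d$ and down elsewhere, then for every $n$
\[
\Delta^2\le\delta\gamma_\ell+O(\delta\ell^{2-d}+\ell^{-1}).
\]
The implied constants depend only on $d$. For fixed $\delta$, this bound is asymptotic to $\Delta_d(\alpha,\delta)^2$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Let $\chi$ be the indicator vector of the origin of the periodic grid, and put
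\[
\psi=(\alpha I+T_\ell)^{-1}(\chi-\ell^{-d}\one)=\int_0^\infty e^{-\alpha t}\big(e^{-tT_\ell}\chi-\ell^{-d}\one\big)\,dt .
\]
The Fourier expansion of $\psi$ gives $\psi\le\gamma_\ell\one$. To bound $\psi$ below, use $e^{-tT_\ell}\chi\ge0$ for $t\le\ell^2$. For $t>\ell^2$, use the Fourier expansion and $\sigma(2\pi j/\ell)\ge16|j|^2/\ell^2$, where $j$ has coordinates in $[-\ell/2,\ell/2]$. This yields
\[
\psi\ge-C\ell^{2-d}\one,\qquad C=1+\sum_{j\in\Z^d\setminus\{0\}}\frac{e^{-16|j|^2}}{16|j|^2}.
\]

Choose $\ell$ as the largest integer with $\ell^d+C\delta\ell^2\le\delta/\alpha$. Since $\delta\le1$ and $\delta/\alpha$ is large, $\ell\ge3$ and $\ell\asymp(\delta/\alpha)^{1/d}$. Put $a=\delta/(\alpha\ell^d)-1$. The choice of $\ell$ gives $a\ge C\delta\ell^{2-d}$, and its maximality gives $a=O(\delta\ell^{2-d}+\ell^{-1})$.

On the periodic grid the error vector is $\delta\chi-\alpha\one\ge-\alpha\one$. Its potential is $a\one+\delta\psi$, whose entries lie between $0$ and $a+\delta\gamma_\ell$. Apply Lemma~\ref{lem:cert} with $\theta=1$ and $\eta=\tau=a+\delta\gamma_\ell$. As in Theorem~\ref{thm:upper}(ii), this gives $\Delta^2\le a+\delta\gamma_\ell$. Lemma~\ref{lem:tile} transfers the bound to every cube. The last assertion follows from Theorem~\ref{thm:sharp} and the asymptotics of $\gamma_\ell$.
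\end{proof}

\subsection{The smallest storable parameter}
Fix a tolerance $\varepsilon\in(0,1)$ and define
\[
\alpha_*=\sup\{\alpha\in(0,1]:\ \Delta_d(\alpha,\delta)>\varepsilon\},
\]
with $\alpha_*=0$ if the set is empty. Every parameter in $(\alpha_*,1]$ can be stored with distortion at most $\varepsilon$ on every grid.

\begin{theorem}\label{thm:threshold}
As $\delta\to0$, with constants depending only on $\varepsilon$,
\[
\alpha_*\asymp\delta^2\quad(d=1),\qquad\qquad\alpha_*\asymp\delta\,e^{-4\pi\varepsilon^2/\delta}\quad(d=2).
\]
For $d\ge3$, we have $\alpha_*=0$ if and only if $\delta g_d(0)\le\varepsilon^2$.
\end{theorem}

\begin{proof}
Let $d=1$. Since $g_1(\alpha)\le1/(2\sqrt\alpha)$, \eqref{eq:two} gives $\Delta_1\le\varepsilon$ for $\alpha\ge\delta^2/(4\varepsilon^4)$. Now take $\beta=\delta^2/(20\varepsilon^4)$, which is at most $1$ for small $\delta$. Then $\delta g_1(\beta)\ge\delta/\sqrt{5\beta}=2\varepsilon^2$. By \eqref{eq:two}, $\Delta_1>\varepsilon$ for every $\alpha<\varepsilon^2\beta/2=\delta^2/(40\varepsilon^2)$.

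Let $d=2$. For $\alpha\ge\delta^3$ we have $\Delta_2^2\le\delta g_2(\delta^3)$, which tends to zero. For $\alpha\le\delta^3$, the integer $\ell$ of Theorem~\ref{thm:lattice} satisfies $\ell^{-1}=O(\delta)$. That theorem, together with \eqref{eq:two} for $\beta=\alpha/\delta$, gives
\[
\Delta_2(\alpha,\delta)^2=\frac\delta{4\pi}\log\frac\delta\alpha+O(\delta)
\]
uniformly in this range. Comparing with $\varepsilon^2$ proves the claim.

The case $d\ge3$ follows from \eqref{eq:exact}.
\end{proof}

Thus a fixed spacing can carry arbitrarily small parameters with bounded distortion exactly in the dimensions where simple random walk is transient.

\begin{remark}[Floating-point formats]\label{rem:float}
Consider a binary format with unit roundoff $u_r$, ignore underflow and overflow, and let $\alpha\le1$. Let $2^q$ be the least power of two not below $2d+1$, and suppose $\delta=2^qu_r\le1$. All multiples of $\delta$ in $[-2^q,2^q]$ are floating-point numbers. The upper bounds of this section therefore hold in the format with this $\delta$.

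Conversely, let $H_r$ be a symmetric floating-point matrix with the sparsity pattern of $H$ and $\Delta\le1/(8d+4)$. By \eqref{eq:rel}, each entry differs from that of $H$ by at most $2\Delta(2d+1)\le1/2$. Every nonzero entry then has modulus at least $1/2$ and is a multiple of $u_r$. The lower bounds apply with $\delta=u_r$.

For pattern-preserving floating-point storage, fixed $\varepsilon\le1/(8d+4)$ and small $u_r$, the three thresholds are thus $\Theta(u_r^2)$, $\exp(-\Theta(1/u_r))$ and $0$. We claim the exact constants only for entries in $\delta\Z$. The restriction on the pattern is used because small fill-in entries have finer spacing.
\end{remark}

\begin{remark}[Variable coefficients]
Let $M$ be a $(2d+1)$-point Dirichlet diffusion matrix whose edge weights, including those of boundary edges, lie in $[w,1]$ for a fixed $w>0$. Then $wL_n\preceq M\preceq L_n$. Theorem~\ref{thm:lower}(ii) applies unchanged, and Corollary~\ref{cor:dd}(ii) applies with $\tau\le\delta g_d(\alpha/w)/w$. For every such family and small $\delta$, the thresholds are again $\Theta(\delta^2)$, $\exp(-\Theta(1/\delta))$ and $0$.
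\end{remark}

\section{Numerical examples}\label{sec:ex}
The numbers in this section are evaluations of the formulas above, not computer experiments.

\subsection{Three-dimensional convection-diffusion equation}
For the test problem of \cite{GZ}, the symmetric part of $A$ is $M=L_n$ with $d=3$. The skew-symmetric part $N$ has zero diagonal, so $\alpha$ is not absorbed when $S$ is formed. Table~\ref{tab} gives the guarantee for $H$. In FP16, some diagonal rounding is spectrally within a factor $1.032$ of $H$ for every $n$ and every $\alpha\in(0,1]$. By Corollary~\ref{cor:dd}, each refinement step with this matrix, carried out exactly, divides the error in $Hz=r$ by more than $31$.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
Format & $u_r$ & $\delta$ & $\sqrt{\delta g_3(0)}$ & $\Lambda$\\
\midrule
FP32 & $2^{-24}$ & $2^{-21}$ & $0.00035$ & $1.0004$\\
FP16 & $2^{-11}$ & $2^{-8}$ & $0.0315$ & $1.032$\\
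bfloat16 & $2^{-8}$ & $2^{-5}$ & $0.0889$ & $1.093$\\
FP8 (E4M3) & $2^{-4}$ & $2^{-1}$ & $0.356$ & $1.425$\\
FP8 (E5M2) & $2^{-3}$ & $1$ & $0.503$ & $1.645$\\
\bottomrule
\end{tabular}
\caption{\textit{Optimal distortion over $\delta\Z$ and the corresponding factor $\Lambda$, in the worst case over $n$ and $0<\alpha\le1$, rounded upward. Rounding to nearest erases every $\alpha<\delta/2$.}}
\label{tab}
\end{table}

The smallest parameter tested in \cite{GZ} is $\alpha=0.01$. Rounding to nearest erases it in bfloat16. In FP16 it becomes $3\cdot2^{-8}$, an error of $17\%$. The rounding in the proof of Theorem~\ref{thm:order} has relative error below $1.4\%$ in FP16.

\subsection{A checkerboard pattern}
One case can be checked by hand. Let $\alpha=\delta/2$, write $L_n=2dI-B$, and round in a checkerboard pattern. Then $E=\alpha Z$, where $Z$ is a diagonal sign matrix with $ZB=-BZ$. Hence
\[
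(tB\pm\alpha Z)^2=t^2B^2+\alpha^2I\preceq(4d^2t^2+\alpha^2)I .
\]
It follows that $tH\mp E\succeq0$ for $t=\sqrt{\alpha/(\alpha+4d)}$. For $d=3$ in FP16, the relative error is below $0.013$ on every grid. Rounding to nearest with ties to even loses this parameter entirely.

\section{Conclusion and future work}\label{sec:con}
For shifted grid Laplacians, the precision needed to store $\alpha I+M$ is governed by the diagonal of its inverse, which can be far smaller than the norm of the inverse. Rounding each diagonal entry up or down achieves the best possible distortion over $\delta\Z$ as $\alpha\to0$, in the worst case over grid sizes. In three dimensions that distortion stays bounded, so there is no smallest storable parameter.

Three questions remain. The first is whether Theorem~\ref{thm:upper} has an analogue for nonsymmetric M-matrices, such as those in the Sylvester example of \cite{GZ}. The second is whether its constant can be reached in nearly linear time for variable coefficients. The third is when the outer GADI-IR iteration converges if $H_r$ replaces $H$ without the inner refinement of Corollary~\ref{cor:dd}.

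\end{document}
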